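# The Worst-Case Query Cost of Local History in Random Walk Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Zhang and Das proposed the Circulated Neighbors Random Walk (CNRW), which draws neighbors without replacement, as a way to shorten burn-in on any social network. Their guarantee concerns asymptotic variance. We show that it cannot be extended to query cost, and that a whole class of such designs faces the same obstacle.

We consider *local rules*. Each node or directed edge orders its exits independently, by a law that depends only on the degree, treats all neighbors alike, and satisfies a moment condition. Suppose such a rule multiplies the asymptotic variance of simple random walk (SRW) by $\rho<1$, even just on the three-node path. Then for every $\sigma<(1+1/\rho)/2$ there are graphs of maximum degree 4 on which SRW draws a sample with $q$ queries, for arbitrarily large $q$, while the rule needs at least $q^{\sigma}$.

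For CNRW and its non-backtracking variant the gap is exponential. There are $n$-node expanders on which SRW needs $O(\log n)$ queries and these walks need $n^{1-\varepsilon}$. There are also graphs of polylogarithmic mixing time on which they need $(1/2-o(1))n$ queries.

## 1 Introduction

### 1.1 Motivation

A third party studies an online social network by requesting one neighbor list at a time. Requests are rate-limited and answers can be cached, so a sampler's cost is the number of distinct nodes it queries. SRW needs a burn-in period before its position is a valid sample, and it is natural to try to shorten this period by using the walk's history.

### 1.2 Existing Guarantees and Their Limits

Zhou, Zhang and Das [1] introduced CNRW, a grouped version GNRW, and a non-backtracking version NB-CNRW. After a move $u\to v$, CNRW avoids the exits that have already followed this move, until all exits have been used. Their theorems state that CNRW and GNRW keep the stationary distribution of SRW and have no larger asymptotic variance. They interpret this as a saving of queries on every topology.

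Later work has reduced the variance further [4, 5]. However, asymptotic variance describes a walk that has visited every node many times. By then no new queries are being issued.

### 1.3 Our Idea: A Barbell with Many Bars

In [1], a barbell graph illustrates the advantage of CNRW. We replace its single bridge by many long paths.

SRW crosses a path of length $L$ with probability $1/L$ per attempt. A walk that balances its exits is worse at crossing a path it has rarely used. We bound its crossing probability by $L^{-(1+1/\rho)/2+o(1)}$ when $\rho>0$, and by $e^{-\Omega(L)}$ for CNRW. Repeated attempts on one path would eventually succeed. But the walk spreads its attempts over all the paths, so it exhausts its own end of the barbell first.

### 1.4 Summary of Contributions

All our graphs have maximum degree 4.

- **A price for variance reduction (Theorem 1).** Every local rule with variance ratio $\rho<1$ has, on some graphs, the query cost of SRW raised to any power below $(1+1/\rho)/2$. Halving the variance costs an exponent of nearly $3/2$. When $\rho=0$, as for the true self-avoiding walk of [5] based on SRW, no polynomial bound holds.
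- **A crossing estimate (Lemma 5).** It assumes no Markov property or stationarity of the exit sequences, and it covers the edge-based memory of [1].
- **An exponential separation (Theorem 2).** It covers CNRW, NB-CNRW, and GNRW when each round uses each neighbor once. On bounded-degree graphs, exponential dependence on the mixing time is the worst possible.
- **Estimation (Corollary 1).** On the barbells of Theorems 1(b) and 2(a), these walks cannot estimate an average without querying almost half of the graph, even from a stationary start.

### 1.5 Paper Organization

Section 2 defines the walks and the cost measures. Section 3 builds the barbell. Section 4 treats local rules, and Section 5 treats CNRW and its variants. Sections 6–8 contain discussion, related work and conclusions.

## 2 Preliminaries

### 2.1 Random Walks with Local History

Let $G$ be a connected graph with $n$ nodes, and let $\pi$ be the distribution proportional to degree. Visiting a node queries it.

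A *stack* at $v$ is an infinite sequence of neighbors of $v$. A *node-based* walk has one stack at each node. An *edge-based* walk has a stack $(u,v)$ at $v$ for each neighbor $u$, which it uses after the move $u\to v$; its first move is arbitrary. Each step goes to the first unread entry of the relevant stack.

Fix a stack at a node of degree $d$, and fix one neighbor. Let $N(t)$ count that neighbor among the first $t$ entries, and put $D(t)=N(t)-t/d$. Let $T(z)$ be the position of its $z$-th occurrence, with $T(0)=0$.

**Definition 1 [Local rule].** A local rule is a node-based or edge-based walk with independent stacks. The law of a stack depends only on $d$, is invariant under permutations of the neighbors, and satisfies, for every $q\ge2$,

$$\mathbb E|D(i+t)-D(i)|^q\le C_{d,q}\,t^{q/2}\qquad(i,t\ge0).\tag{1}$$

Its *variance ratio* is $\rho=\limsup_{t\to\infty}4\,\mathbb E D(t)^2/t$, computed for $d=2$.

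Condition (1) says that the counts fluctuate no more than in independent sampling, up to constants. Here are some examples.

- SRW has $\rho=1$.
- CNRW is edge-based, and its stacks consist of independent uniform permutations, called *rounds*. It has $\rho=0$.
- Drawing each round with replacement with probability $\rho$, independently, gives any ratio $\rho\in[0,1]$.
- The walk of [5] with SRW as its base kernel is node-based. Its $D(t)$ has exponential tails uniformly in $t$ [5, Theorem 4.1], so $\rho=0$.

Call a stack with $d=2$ *$z$-regular* if $|D(i+t)-D(i)|\le z^{0.01}\sqrt t$ whenever $i+t\le3z$. By (1), Markov's inequality and a union bound,

$$\Pr(\text{not $z$-regular})=O(z^{-A})\quad\text{for every }A.\tag{2}$$

In particular, every $T(z)$ is almost surely finite.

**Definition 2 [Circulating walk].** A circulating walk is edge-based. In the *plain* version, stack $(u,v)$ allows all neighbors of $v$. In the *non-backtracking* version it allows all except $u$, unless $v$ is a leaf. Each stack is a sequence of rounds, each a permutation of the allowed neighbors. The rounds of the stacks with exactly two allowed neighbors are independent and uniform. All other rounds may be ordered arbitrarily.

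CNRW and NB-CNRW are circulating. So is GNRW with any grouping, provided each round uses each neighbor once, as its analysis in [1] assumes. Indeed, two neighbors form either one group or two groups of equal size, and both cases give a uniform order.

### 2.2 Performance Measures

**Asymptotic variance.** For a function $f$, this is $\limsup_t t^{-1}\operatorname{Var}\sum_{i\le t}f(X_i)$, where $X_i$ is the position at time $i$. The ratio $\rho$ can be read from a single small graph.

**Lemma 1.** *On the path $a,v,b$ with $f=(-1,0,1)$, the asymptotic variance of a local rule is $\rho$ times that of SRW.*

*Proof.* Let $\Sigma_k$ be the sum of $f$ over the destinations of the first $k$ exits from $v$. These take $2k+O(1)$ steps, and SRW has $\operatorname{Var}\Sigma_k=k$. For a node-based rule, $\Sigma_k=2D(k)$, which gives the claim.

For an edge-based rule, let stack $A=(a,v)$ count $b$, and let stack $B=(b,v)$ count $a$. Suppose they have been read $x$ and $y$ times. Then $x+y=k+O(1)$ and $|N^A(x)-N^B(y)|\le1$. Hence

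$$\Sigma_k=y-x+O(1)=2D^A(x)-2D^B(y)+O(1).$$

If both stacks are $k$-regular, this gives $x,y=k/2+O(k^{0.51})$. Regularity then gives $\Sigma_k=2(D^A-D^B)(\lfloor k/2\rfloor)+O(k^{0.3})$. By (2), $\operatorname{Var}\Sigma_k=8\,\mathbb ED(\lfloor k/2\rfloor)^2+o(k)$, as required. ∎

**Definition 3 [Query cost].** A sampling procedure follows the walk, stops it, and outputs a visited node. The query cost $Q(G)$ is the least $q$ such that, from every start, some procedure visits at most $q$ distinct nodes and has output within total variation distance $1/4$ of $\pi$.

Our lower bounds hold even if the procedure knows $G$.

Let $\tau(G)$ be the worst-start time for lazy SRW to come within distance $1/8$ of $\pi$. Lazy SRW stays put with probability $1/2$, which costs no query. Thus $Q_{\rm SRW}(G)\le\tau(G)+1$.

**Definition 4 [Trap].** A sequence of graphs *traps* a walk if each graph has two halves, of equal size and equal stationary mass, with the following property. Uniformly over all but $o(n)$ starts, with probability $1-o(1)$, the walk does not leave its starting half until it has visited $(1/2-o(1))n$ distinct nodes.

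A trapped walk has $Q\ge(1/2-o(1))n$.

We use two standard facts. The *edge expansion* of a graph is the minimum, over nonempty sets $S$ of at most half the nodes, of the number of edges leaving $S$ divided by $|S|$.

- **(F1)** For every large even $V$ there is a 3-regular graph on $V$ nodes whose edge expansion is at least an absolute positive constant [15]. We call it a *core*.
- **(F2)** A graph with maximum degree at most 4 and edge expansion $\phi$ has $\tau=O(\phi^{-2}\log n)$ [16].

## 3 The Barbell with Many Bars

### 3.1 Construction

The graph $B(V,M,L)$ contains two copies $H_0,H_1$ of a core on $V$ nodes. For $M$ chosen core nodes, join the two copies by a path with $2L$ inner nodes, called a *bar*. Attach a leaf to every other core node. Each core node now has exactly one edge outside its core, which we call its *spoke*.

In Section 5 we will also attach single leaves to some inner nodes of the bars, symmetrically about the midpoint.

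Let $S_0$ consist of $H_0$, the nearer $L$ inner nodes of each bar, and the leaves attached to these nodes. By symmetry, $S_0$ has half the nodes and half the stationary mass. *Outward* means away from $H_0$.

We consider walks started in $H_0$ or at a leaf attached to $H_0$. Such a walk is *confined* if it does not leave $S_0$ before crossing every spoke of $H_0$ outward. A confined walk cannot leave $S_0$ until it has visited $2V$ distinct nodes.

### 3.2 Theoretical Analysis

**Lemma 2.** *Let $W=\max(V/M,L)$. Then $\tau(B(V,M,L))=O(W^2\log n)$, with or without the extra leaves.*

*Proof.* Let $S$ be a node set with $\partial$ boundary edges. After complementing if necessary, $S$ contains at most half of $H_0$. By (F2), it suffices to show that $|S|=O(W\partial)$.

Expansion gives $|S\cap H_0|=O(\partial)$. A bar that meets $S$, counting its two ends, either contains a boundary edge or has its $H_0$-end in $S$. So $O(\partial)$ bars meet $S$.

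If more than $M/2$ bars meet $S$, then $M=O(\partial)$. Otherwise at least $M/2$ nodes of $H_1$ lie outside $S$. If, in addition, $S$ contains more than half of $H_1$, then expansion again gives $M=O(\partial)$. In both cases $|S|\le n=O(MW)=O(W\partial)$.

In the remaining case $|S\cap H_1|=O(\partial)$, so $S$ has $O(L\partial)$ non-leaf nodes. Each leaf in $S$ has its neighbor in $S$ or lies on a boundary edge. Hence $|S|=O(L\partial)$. ∎

The next lemma says that no spoke is used often until all spokes have been used. It is deterministic. It applies to node-based walks and to both plain and non-backtracking edge-based walks. Let $a\in\{3,4\}$ be the number of neighbors allowed by a stack at a core node.

**Lemma 3.** *There are absolute constants $\gamma,C>0$ with the following property. Let $H_0$ be a core on $V$ nodes, each with one spoke, and let $b\ge1$. Suppose that every stack at $H_0$ satisfies, for each allowed neighbor,*

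$$|N(k)-k/a|\le\gamma k/\ln V+b\qquad\text{for all }k.\tag{3}$$

*Consider a time up to which the crossings of each spoke have alternated in direction. If some spoke has not been crossed outward, then no spoke has been crossed outward more than $Cb\ln V$ times.*

*Proof.* Let $F(x,y)$ count the moves $x\to y$, and put $J(x,y)=F(x,y)-F(y,x)$. For $x\in H_0$, let $g(x)=\frac14\sum_yF(x,y)$. Write $g^*=\max_{H_0}g$ and $\eta=\gamma g^*/\ln V+b$.

If $a=4$, then (3) gives $F(x,y)=g(x)+O(\eta)$. If $a=3$, it gives $3F(x,y)=4g(x)-F(y,x)+O(\eta)$. Thus

$$F(x,y)=g(x)+\beta J(x,y)+O(\eta),\tag{4}$$

with $\beta=0$ or $\beta=1/4$ respectively. On a core edge, it follows that $(1-2\beta)J(x,y)=g(x)-g(y)+O(\eta)$.

We have $|J|\le1$ on every spoke and $|\sum_yJ(x,y)|\le1$ at every node. Therefore $\|g-P_Hg\|_\infty=O(\eta)$, where $P_H$ is the transition matrix of lazy SRW on the core. For $k=\tau(H_0)=O(\log V)$, this gives $\|g-P_H^kg\|_\infty=O(\eta\log V)$. Any two values of $P_H^kg$ differ by at most $g^*/4$.

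By (4), a node whose spoke has not been crossed outward has $g=O(\eta)$. Hence

$$g^*\le g^*/4+O(\gamma g^*+b\log V).$$

For small $\gamma$ we obtain $g^*=O(b\log V)$. Applying (4) to the spokes finishes the proof. ∎

The alternation hypothesis holds up to and including the first exit from $S_0$, because each spoke is a bridge of the graph induced on $S_0$.

## 4 Local Rules: The Price of Variance Reduction

### 4.1 Main Idea and Statement

The numbers of crossings of successive edges of a bar are dominated by a Markov chain. For an arbitrary local rule, the drift of this chain need not converge, so we do not estimate it. We use instead an identity between its upward and downward jumps, which comes from the symmetry between neighbors. This identity forces an energy of the survival function to grow at a rate set by $\rho$.

**Theorem 1.** *Fix a local rule with variance ratio $\rho<1$. Fix $1<\sigma<(1+1/\rho)/2$, where $1/0=\infty$. For all large $L$ there are graphs $G_L$ and $G_L'$ of maximum degree 4 such that:*

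*(a) $Q_{\rm SRW}(G_L)=O(L\log^2L)$, while the rule has $Q(G_L)\ge L^\sigma$.*

*(b) $G'_L$ has $n=L^{1+\sigma+o(1)}$ nodes and $\tau(G_L')=O(L^2\log^3L)$, and these graphs trap the rule.*

### 4.2 Theoretical Analysis

**The crossing chain.** Define a Markov chain $(Z_j)$ on $\{0,1,2,\dots\}$. Each step uses fresh independent stacks with $d=2$, and moves from $z$ to

$$Z'=T(z)-z\quad\text{(node-based)},\qquad Z'=N^A(T^B(z))\quad\text{(edge-based)}.$$

State 0 is absorbing. For fixed stacks, $Z'$ is nondecreasing in $z$. For $z,y\ge1$, put $p(z,y)=\Pr_z(Z'\ge y)$. Let $\kappa=1$ for node-based rules and $\kappa=1/2$ for edge-based rules.

**Lemma 4.** *Fix $m\ge1$. The stacks of each bar of $B(V,M,L)$ define a copy of this chain with $Z_0=m$. If the walk first leaves $S_0$ along that bar, having entered it at most $m$ times, then $Z_{L-1}\ge1$. Moreover:*

*(i) $p(z,y)+p(y,z)=1+r(z,y)$, where $r$ is symmetric, $r\ge0$ and $\sum_yr(z,y)\le1-\kappa$.*

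*(ii) For every $A$, $p(z,y)=O(y^{-A})$ uniformly in $z\le y-y^{0.6}$.*

*(iii) As $z\to\infty$,*

$$\sum_{0<|y-z|\le2z^{0.6}}|y-z|\,p(z\wedge y,z\vee y)\le(\kappa\rho+o(1))z.$$

*Proof.* **Step 1: Domination.** Write the bar as $x_0,x_1,\dots$ with $x_0\in H_0$. Count moves up to and including the first exit from $S_0$.

For a node-based rule, let the stack at $x_j$ count $x_{j-1}$. Suppose $x_{j-1}\to x_j$ is traversed at most $z$ times. Every move $x_j\to x_{j+1}$ is then preceded by fewer than $z$ moves $x_j\to x_{j-1}$. So there are at most $T(z)-z$ moves $x_j\to x_{j+1}$. By induction, their number is at most $Z_j$.

For an edge-based rule, let $k_j$ count the outward passes $x_{j-1}\to x_j\to x_{j+1}$, so $k_1\le m$. Let $B=(x_{j+1},x_j)$ count $x_{j-1}$, and let $A=(x_j,x_{j+1})$ count $x_{j+2}$. Suppose $k_j\le z$. At the $c$-th move $x_j\to x_{j+1}$, stack $B$ has been read $c-1$ times. At that moment there have been fewer inward than outward passes through $x_j$. Hence $N^B(c-1)<z$, that is, $c\le T^B(z)$. It follows that $k_{j+1}\le N^A(T^B(z))$. Different $j$ use different stacks, and by induction $k_{j+1}\le Z_j$.

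In either case, reaching $x_{L+1}$ requires $Z_{L-1}\ge1$.

**Step 2: Symmetry.** In the node-based case, $p(z,y)$ is the probability that the $y$-th outward entry precedes the $z$-th inward entry. Exchanging the two neighbors gives (i) with $r=0$.

In the edge-based case, $p(z,y)=\Pr(T^A(y)\le T^B(z))$. Exchanging $A$ and $B$ gives $p(y,z)=\Pr(T^B(z)\le T^A(y))$. So $r(z,y)=\Pr(T^A(y)=T^B(z))$. Its sum over $y$ is the probability that entry number $T^B(z)$ of $A$ is the counted neighbor. By independence and symmetry, this is $1/2$.

In both cases these formulas also give

$$p(y,z)\le\Pr\nolimits_z(Z'\le y).\tag{5}$$

**Step 3: Jump sizes.** Write $T$ for $T(z)$ or $T^B(z)$. In the two cases we have

$$Z'-z=-2D(T)\qquad\text{and}\qquad Z'-z=D^A(T)-D^B(T).$$

Suppose that $z\le y$, that $y$ is large, and that the stacks are $y$-regular. Then $T\le3y$ and $|Z'-z|=O(y^{0.51})$. Together with (2), this proves (ii).

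For $z$-regular stacks, $T=2z+O(z^{0.51})$. So replacing $T$ by $2z$ in the formulas above changes them by $O(z^{0.3})$. Put $U=\min(|Z'-z|,\lfloor2z^{0.6}\rfloor)$. Since $\mathbb ED(2z)^2\le(\rho/2+o(1))z$, we get $\mathbb EU^2\le(2\kappa\rho+o(1))z$. By (5), the sum in (iii) is at most

$$\sum_{i\ge1}i\Pr(U\ge i)=\tfrac12\mathbb E[U(U+1)]\le(\kappa\rho+o(1))z.\qquad∎$$

**Lemma 5 [Crossing estimate].** *Let $0<\alpha<1/\rho$ and $s=(1+\alpha)/2$. There is a constant $C$, depending only on the rule and on $\alpha$, such that for all $m\ge1$ and $L\ge3$,*

$$\Pr\nolimits_m(Z_L\ge1)\le C\Big(\frac{m\ln L}{L}\Big)^{s}.$$

*Proof.* By monotonicity in $m$, we may assume that $m$ exceeds a large constant. Put

$$\theta=\frac{(s+1)\ln L}{L},\qquad\delta=\frac{\kappa(1-\alpha\rho)}6,\qquad K=\lfloor\delta/\theta\rfloor.$$

If $m\ge K$, then $m\theta\ge\delta/2$ and the bound is trivial. So assume $m<K$.

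**Step 1: An almost harmonic function.** Let $P$ be the transition operator of the chain, and let $u_j(z)=\Pr_z(Z_j\ge1)$. Then $Pu_j=u_{j+1}\le u_j$. Define

$$u=\sum_{j=0}^L\omega_ju_j,\qquad\omega_j=\frac{e^{\theta j}}{\sum_{i=0}^Le^{\theta i}}.$$

The function $u$ is nondecreasing, $u(0)=0$, and $u_L\le u\le1$. It suffices to bound $u(m)$, and we may assume $u(m)>L^{-s}$.

Since $\omega_j-\omega_{j-1}\le\theta\omega_j$, summation by parts gives $u-Pu\le\omega_0+\theta u$. Also $\omega_0\le L^{-s-1}\le\theta u(m)$. Thus

$$(u-Pu)(z)\le2\theta u(x)\qquad\text{whenever }x\ge m\text{ and }z\le x.\tag{6}$$

**Step 2: An energy inequality.** For $z\ge1$, let $w(z)=u(z)-u(z-1)\ge0$. Define

$$\mathcal E(x)=\sum_{z\le x}w(z)^2,\qquad\Phi(x)=\sum_{z\le x<y}w(z)w(y)p(z,y).$$

We have $Pu(z)=\sum_yw(y)p(z,y)$ and

$$\sum_{z\le x}w(z)u(z)=\tfrac12\big(u(x)^2+\mathcal E(x)\big).$$

By (i) and $2w(z)w(y)\le w(z)^2+w(y)^2$,

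$$\sum_{z,y\le x}w(z)w(y)p(z,y)\le\tfrac12\big(u(x)^2+(1-\kappa)\mathcal E(x)\big).$$

Multiply (6) by $w(z)$ and sum over $z\le x$. The last two displays give

$$\kappa\,\mathcal E(x)\le2\Phi(x)+4\theta u(x)^2\qquad(x\ge m).\tag{7}$$

Since $\Phi(x)\le\sum_{y>x}w(y)\to0$, we obtain

$$\kappa\,\mathcal E(\infty)\le4\theta.\tag{8}$$

Cauchy–Schwarz gives $u(x)^2\le x\mathcal E(x)$. So for $m\le x<K$, (7) implies

$$(\kappa-4\delta)\,\mathcal E(x)\le\sum_{z\le x<y}\big(w(z)^2+w(y)^2\big)p(z,y).\tag{9}$$

**Step 3: Summing over scales.** Let $\psi(z)=\min(\max(z,m),K)^{-\alpha}$. Multiply (9) by $\psi(x)-\psi(x+1)$, which vanishes unless $m\le x<K$, and sum over $x$. This gives

$$(\kappa-4\delta)\sum_zw(z)^2\big(\psi(z)-K^{-\alpha}\big)\le\sum_zw(z)^2R(z),\tag{10}$$

where

$$R(z)=\sum_{y\ne z}p(z\wedge y,z\vee y)\,|\psi(y)-\psi(z)|.$$

We claim that $R(z)\le(\kappa\alpha\rho+\delta)\psi(z)$ for all $z$. Below, $o(1)$ refers to $m\to\infty$ and is uniform in $z$ and $K$.

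If $z\le m/2$, only $y>m$ contributes, and (ii) gives $R(z)=o(1)\psi(z)$.

If $z>m/2$, note that $\psi(y)/\psi(z)$ lies between $1$ and $(z/y)^\alpha$. We split the sum into three ranges.

- For $|y-z|\le2z^{0.6}$, we have $|\psi(y)-\psi(z)|\le(\alpha+o(1))\psi(z)|y-z|/z$. By (iii), these terms total at most $(\kappa\alpha\rho+o(1))\psi(z)$.
- For $y<z-2z^{0.6}$, we have $|\psi(y)-\psi(z)|\le z^\alpha\psi(z)$. By (ii), these terms total $o(1)\psi(z)$.
- For $y>z+2z^{0.6}$, we have $z\le y-y^{0.6}$ and $|\psi(y)-\psi(z)|\le\psi(z)$. By (ii), these terms also total $o(1)\psi(z)$.

This proves the claim. Substitute it into (10), and use (8) and the choice of $\delta$:

$$\delta m^{-\alpha}\mathcal E(m)\le\delta\sum_zw(z)^2\psi(z)\le\kappa K^{-\alpha}\mathcal E(\infty)\le4\theta K^{-\alpha}.$$

Since $K\ge\delta/(2\theta)$, we conclude that $u(m)^2\le m\mathcal E(m)=O((m\theta)^{1+\alpha})$. ∎

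### 4.3 Proof of Theorem 1

**Step 1: Confinement.** Let $M=2\lceil L^\sigma\rceil$, and let $V$ be even with $M\le V\le L^{O(1)}$. We show that the walk on $B(V,M,L)$ is confined with probability $1-o(1)$.

Choose $\alpha<1/\rho$ with $s=(1+\alpha)/2>\sigma$. Choose $\varepsilon>0$ with $(1-\varepsilon)s>\sigma$, and put $b=L^\varepsilon$. A violation of (3) requires $k>b$. By (1), the probability that some stack at $H_0$ violates (3) is

$$O\Big(V(\ln V)^q\sum_{k>b}k^{-q/2}\Big),$$

which is $o(1)$ for large $q$.

Suppose that (3) holds and the walk is not confined. By Lemma 3, when it first leaves $S_0$, it has entered each bar at most $m=\lceil Cb\ln V\rceil$ times. By Lemmas 4 and 5, the probability of this event is at most

$$M\cdot O\big((m\ln L/L)^s\big)=L^{\sigma-(1-\varepsilon)s+o(1)}=o(1).$$

**Step 2: Part (b).** Take $V=2\lceil ML\ln L\rceil$. Then $n=(4+o(1))V$, and the bars contain $o(n)$ nodes. Step 1, applied to each half, shows that the graphs trap the walk. Lemma 2 gives $\tau=O(L^2\log^3L)$.

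**Step 3: Part (a).** Take $V=M$. From a start in $H_0$, a procedure that visits fewer than $2V$ nodes outputs a node of $S_0$ with probability $1-o(1)$. Since $\pi(S_0)=1/2$, we get $Q\ge2V\ge L^\sigma$.

For SRW, Lemma 2 gives $\tau=O(L^2\log L)$. We count the distinct nodes seen in $\tau$ lazy steps. Define $\varphi=0$ on the cores and $\varphi(x_j)=j(2L+1-j)$ on the bars. Its expected increment is $L/4$ at a core node and $-1/2$ at an inner node of a bar. Since $0\le\varphi\le(L+1)^2$, the expected number of steps taken from core nodes is at most

$$\frac4L\Big((L+1)^2+\frac\tau2\Big)=O(L\log L).$$

An excursion into a bar reaches depth $j$ with probability $1/j$. It therefore sees $O(\log L)$ distinct nodes in expectation before reaching a core. A start inside a bar adds at most $2L$ nodes. So the expected number of queries is $O(L\log^2L)$.

Output the position at time $\tau$, but stop early if the number of queries would exceed eight times this bound. Early stopping has probability at most $1/8$, so the output is within $1/4$ of $\pi$. ∎

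## 5 Circulating Walks: An Exponential Separation

### 5.1 Basic Idea

Inside a tree of maximum degree 3, exact circulation makes multiples of 6 into ceilings. If an edge is crossed outward at most $6k$ times, so is every edge beyond it. A small gadget lowers this ceiling with constant probability, and nothing can raise it again. A logarithmic number of gadgets therefore suffices to confine the walk.

**Theorem 2.** *The following graphs have maximum degree 4 and exist for arbitrarily large $n$.*

*(a) There are graphs with $\tau=O(\log^4n)$ that trap every circulating walk.*

*(b) For each $\varepsilon\in(0,1)$, there are graphs with edge expansion $\Omega_\varepsilon(1)$, and hence $Q_{\rm SRW}=O_\varepsilon(\log n)$, on which every circulating walk has $Q\ge n^{1-\varepsilon}$. From suitable starts, any procedure that visits at most $n^{1-\varepsilon}$ nodes has total variation error $1-o(1)$.*

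### 5.2 Theoretical Analysis

A *filter* is a path of twelve nodes, the last six of which each carry a leaf. We insert filters into longer paths, so the first six nodes have degree 2 and the last six have degree 3. The first six act on plain walks, and the last six act on non-backtracking walks.

Let $H_0$ be a core with $V$ nodes, each with one spoke. Suppose that $S_0$ induces $H_0$ together with disjoint trees, one hanging from each spoke, and that all tree nodes have degree at most 3 in $G$. An *exit edge* is an edge from one of these trees to the complement of $S_0$. We consider the same starts, and the same notion of confinement, as in Section 3.1.

**Lemma 6.** *There is an absolute constant $C_1$ with the following property. Suppose there are at most $V^2$ exit edges, and the path from $H_0$ through each contains at least $\lambda=\lceil C_1\ln V\rceil$ disjoint filters. Then every circulating walk is confined with probability at least $1-1/V$.*

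*Proof.* For a spoke, tree edge or exit edge $e$, let $c(e)$ count its outward crossings up to and including the first exit from $S_0$. In a tree that does not contain the start, the crossings of each edge alternate, beginning with an outward one.

**Step 1: Ceilings persist.** We show that $c(e)\le6k$ implies $c(e')\le6k$ for all $e'$ beyond $e$.

Otherwise, consider the first time that an edge $x\to y$ beyond $e$ is crossed outward for the $(6k+1)$-th time. Every directed edge into $x$ has then been used at most $6k$ times, so every stack at $x$ has been read at most $6k$ times. Let $a\in\{1,2,3\}$ be the round length at $x$. Exactly $a$ stacks allow $y$, and each has supplied it at most $6k/a$ times. This is a contradiction.

**Step 2: Two nodes lower a bound by two.** Consider consecutive nodes $p,x,x',x''$, joined by edges $e_0,e_1,e_2$. Suppose $c(e_0)\le2j$ with $j\ge1$. We give an event, depending only on round $j$ of the stacks at $x$ and $x'$, on which $c(e_2)\le2j-2$.

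*Plain walk, with $x$ and $x'$ of degree 2.* Require that round $j$ of $(x',x)$ starts with $p$, and that round $j$ of $(x,x')$ starts with $x$. This has probability $1/4$.

- At a $2j$-th outward crossing of $e_1$, stack $(x',x)$ would have been read $2j-1$ times and would have supplied $x'$ only $j-1$ times. Stack $(p,x)$ supplies $x'$ at most $j$ times. So $c(e_1)\le2j-1$.
- At a $(2j-1)$-th outward crossing of $e_2$, each of $(x,x')$ and $(x'',x')$ would have supplied $x''$ at most $j-1$ times. So $c(e_2)\le2j-2$.

*Non-backtracking walk, with $x$ and $x'$ carrying leaves $v$ and $v'$.* Require that round $j$ starts with $p$ in both $(x',x)$ and $(v,x)$, with $v'$ in $(x,x')$, and with $x$ in $(v',x')$. This has probability $1/16$.

- At a $2j$-th outward crossing of $e_1$, stacks $(p,x)$ and $(x',x)$ would have supplied $v$ at most $j$ and $j-1$ times. So $(v,x)$ would have supplied $x'$ at most $j-1$ times. Stack $(p,x)$ supplies $x'$ at most $j$ times. So $c(e_1)\le2j-1$.
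- At a $(2j-1)$-th outward crossing of $e_2$, stacks $(x,x')$ and $(x'',x')$ would have supplied $v'$ at most $j$ and $j-1$ times. So each of $(v',x')$ and $(x,x')$ would have supplied $x''$ at most $j-1$ times. Hence $c(e_2)\le2j-2$.

**Step 3: Filters in series.** Circulating stacks satisfy (3) with $b=1$. By Lemma 3, if the walk is not confined, then every spoke has $c\le6k_0$, where $k_0=\lceil C\ln V\rceil$.

Fix an exit edge. Define $k_1,\dots,k_\lambda$ from the stacks of the first $\lambda$ filters on its path, as follows. If $k_{i-1}\ge1$, consider the three consecutive pairs of the appropriate type in filter $i$. Apply Step 2 to them with $j=3k_{i-1}$, $3k_{i-1}-1$ and $3k_{i-1}-2$. If all three events hold, put $k_i=k_{i-1}-1$. In all other cases put $k_i=k_{i-1}$.

Given the earlier filters, a positive value decreases with probability at least $2^{-12}$. So $\mathbb E[2^{k_i}\mathbf 1_{k_i\ge1}]$ is multiplied by at most $1-2^{-13}$ at each filter. For large $C_1$,

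$$\Pr(k_\lambda\ge1)\le2^{k_0}(1-2^{-13})^\lambda\le V^{-3}.$$

If the walk is not confined, Steps 1 and 2 show that the edge leaving filter $i$ has $c\le6k_i$. The exit edge it uses must therefore have $k_\lambda\ge1$. A union bound over the exit edges finishes the proof. ∎

### 5.3 Proof of Theorem 2

**Part (a).** Take $B(V,M,L)$ with $L=12\lambda$ and $M=\lceil V/(\ln V)^{3/2}\rceil$. Add leaves so that each half of each bar, read from its core, consists of $\lambda$ filters. The bars contain $o(V)$ nodes, and $n=(4+o(1))V$. Lemma 6, applied to each half, shows that these graphs trap the walk. Lemma 2 gives $\tau=O(\log^4n)$.

**Part (b): Construction.** Put $h=\lceil(\varepsilon/2)\log_2V\rceil$ and $\ell=\lceil\lambda/h\rceil=O(1/\varepsilon)$. Join each node of $H_0$ to the root of its own complete binary tree of depth $2h$. Place a core $H_1$ on the $4^hV$ leaves of these trees. Replace every edge outside the cores by a *link*: a path whose interior consists of $\ell$ filters. The graph has maximum degree 4 and $n=\Theta_\varepsilon(V^{1+\varepsilon})$ nodes.

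**Expansion.** Let $S$ have $\partial$ boundary edges. After complementing if necessary, $S$ contains at most half of $H_1$, so $|S\cap H_1|=O(\partial)$.

Let $I$ be the set of internal nodes of the original binary trees that lie in $S$. Each has two downward links, and each such link contains a boundary edge or ends in $S$. Hence

$$2|I|\le\partial+|I|+|S\cap H_1|,$$

which gives $|I|=O(\partial)$. Every link that meets $S$ contains a boundary edge or has its lower end in $S$, so there are $O(\partial)$ such links. The links, with their ends and leaves, cover the graph. Thus $|S|=O(\ell\partial)$, and (F2) gives $\tau=O_\varepsilon(\log n)$.

**Lower bound.** Let $S_0$ consist of $H_0$ and all links down to depth $h$ of the binary trees. Then $\pi(S_0)=O_\varepsilon(2^{-h})=o(1)$. For large $V$ there are $2^{h+1}V\le V^2$ exit edges, each behind at least $h\ell\ge\lambda$ filters. By Lemma 6, with probability $1-o(1)$, a walk from $H_0$ stays in $S_0$ until it has visited $2V>n^{1-\varepsilon}$ nodes. ∎

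## 6 Discussions

**Aggregate estimation.** The main application in [1] is the estimation of averages. Reweighting the samples or starting from stationarity does not remove the difficulty.

**Corollary 1.** *Consider a walk and the graphs that trap it in Theorem 1(b) or 2(a). Start from $\pi$, and fix $\delta>0$. Suppose an estimator sees a 0/1 attribute only at visited nodes and visits at most $(1/2-\delta)n$ of them. Suppose also that the stacks do not depend on the attribute. Then, for some attribute, the estimate of its average errs by at least $1/4$ with probability at least $1/2-o(1)$.*

*Proof.* Give each half a constant value, chosen by an independent fair bit. With probability $1-o(1)$, the estimator sees only one of the two bits. The other bit changes the average by $1/2$. Averaging over the four attributes proves the claim. ∎

**Tightness.** In a graph of maximum degree 4, a ball of radius $\tau$ has at most $5^\tau$ nodes and stationary mass at least $7/8$. So no walk can make more than $n=e^{O(\tau)}$ distinct queries. Theorem 2(b) attains $e^{\Omega(\tau)}$, and Theorem 2(a) is within a factor $2+o(1)$ of querying the whole graph. We do not prove that the exponent in Theorem 1 is optimal for $0<\rho<1$.

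**The printed pseudocode.** Algorithm 1 of [1] differs slightly from the definition of CNRW in that paper's text, which we have followed. After each round it makes one uniform draw that it does not record. This is a local rule with $\rho=1/3$, so Theorem 1 applies to it with any exponent below 2.

**What the bounds leave open.** Theorem 1 does not cover rules that single out the incoming edge, such as non-backtracking SRW [2]. Nor does it cover rules that consult the visit counts of other nodes [4], or that are tuned to the size of the graph. Our bounds are worst-case statements. They do not conflict with the variance inequality or the experiments in [1].

## 7 Related Work

**History-aware sampling.** Neal [3] and Lee, Xu and Eun [2] showed that avoiding backtracking does not increase asymptotic variance, and [1] builds on Neal's argument. Doshi, Hu and Eun [4] obtain arbitrarily small variance by self-repulsion, and observe empirically that weaker repulsion mixes better. Ding and Anantharam [5] obtain error $O(\sqrt{\log t}/t)$ on a fixed graph. Holroyd and Propp [6] proved $O(1/t)$ bounds for rotor walks, and the approximate harmonicity in Lemma 3 follows their approach.

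**Lower bounds and slowdowns.** Chierichetti and Haddadan [12] prove query lower bounds for all algorithms. These apply to SRW too, so they do not separate it from history-aware walks. Hermon and Peres [13] note that lazy non-backtracking walk can mix more slowly than lazy SRW by a logarithmic factor. Cooper et al. [14] show that some deterministic locally fair strategies explore graphs exponentially slowly. We know of no earlier bound that derives a query penalty from variance reduction.

**Rotor walks and excited walks.** These are the closest earlier results in mechanism. Angel and Holroyd [7] showed that random rotors can make a walk recurrent on a tree where SRW is transient. Müller and Orenshtein [8] study the same question for periodic stacks. Our filter argument adapts this effect to reshuffled, edge-based and non-backtracking rounds.

The crossing chain is a standard Ray–Knight construction; see Tóth [11]. For elliptic finite-state Markovian stacks, Kosygina and Peterson [9] determine its extinction exponent by diffusion approximation. In the symmetric case their formulas give $(1+1/\rho)/2$, so this one-dimensional exponent is theirs. Huss, Levine and Sava-Huss [10] prove a related scaling limit for noisy rotors. The node-based identity in Lemma 4(i) is a form of Siegmund duality [17]. Lemma 5 uses it to obtain the upper bound for all local rules, with no Markov assumption and with edge-based memory allowed.

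## 8 Conclusions

No local rule with variance ratio below 1 matches the query cost of SRW on all graphs, even up to a constant factor. Its worst-case cost is at least that of SRW raised to any power below $(1+1/\rho)/2$. For CNRW and the other circulating walks, the loss is exponential on bounded-degree expanders. It remains open whether any local rule with $0<\rho<1$ has a matching polynomial upper bound on all bounded-degree graphs.
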